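# Quadratically many rotational correlations suffice for rigid volume alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exhaustive alignment of two bandlimited volumes $A$ and $B$ requires their inner product at every rotation and every shift of up to $W$ wavelengths. The usual building block is a *scan*: the correlation over all rotations at one fixed shift. Since the 3D translation kernel has rank of order $W^3$, one expects to need that many scans. We show that order $W^2$ suffice, as for planar images, provided that the interpolation may mix rotations and both volumes may be recentered. For $W\ge1$ and $\epsilon\le1/2$, the least number of scans from which a linear, volume-independent scheme recovers all inner products with error $\epsilon\|A\|\|B\|$ is, within constant factors,
$$\left(W+\frac{\log(1/\epsilon)}{\log\bigl(2+W^{-1}\log(1/\epsilon)\bigr)}\right)^2 .$$
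If one volume keeps a fixed center, order $W^3$ scans are necessary, but only because of low angular degrees. At fixed accuracy, closed-form weights recover all degrees above $(1+o(1))2\pi W$ from $(8+o(1))\pi^2W^2$ shifts on the boundary sphere. We treat the remaining degrees through an ultrahyperbolic equation that the inner product satisfies.

## 1. Introduction

Rigid alignment of 3D volumes arises in subtomogram averaging, map fitting and molecular docking. The inner product of two volumes is a function of three shifts and three angles, and it typically has many local maxima. A robust search, or a Bayesian average over poses, needs this whole landscape. At a fixed shift, spherical harmonics give its values at all rotations at once [1, 2]. We call this computation a *scan*.

For images, Rangan, Spivak, Andén and Barnett [3] reduced the number of such computations by a singular value decomposition (SVD) of the translation kernel $e^{-i\delta\cdot k}$. Their method, FTK, needs $O((W+\log(1/\epsilon))^2)$ terms, where $W$ is the largest shift in wavelengths and $\epsilon$ is the accuracy. They found that it does not carry over well to volumes, where each term costs much more than a scan [3, §7.2]. Their alternative is to interpolate between scans at optimized nodes, which they report to be unstable at high accuracy.

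Both options are limited by the rank of the 3D kernel, which is of order $W^3$ [4, 5]. However, that rank measures only the difficulty of interpolating in the shift *one rotation at a time*, whereas a scan returns every rotation. We therefore ask: how many scans does the landscape really require?

**Exhaustive methods.** Kovacs et al. [6] rotate both bodies about their own centers, treat five angles by FFT, and step through the distance between the centers. Analytic translation matrices [7], nonuniform transforms [8] and data-dependent compression [9] give further accelerations. As far as we know, all existing exhaustive methods resolve a three-dimensional family of shifts.

**Optimization-based methods.** Other methods alternate between rotation and shift updates; see [10] for a recent example. They do not return the full landscape.

**Our approach.** We allow matrix-valued interpolation weights, one for each angular degree. This extends the mode-dependent scalar weights of [3]. We also allow scans in which both volumes are recentered. The answer is then quadratic in $W$, as Table 1 shows.

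| Scheme | Number of scans |
|---|---|
| Any linear scheme in which one volume keeps its center | at least $(1-\epsilon^2)\frac{16}{9}\pi^2W^3$ |
| Boundary sphere, for degrees above $(1+o(1))2\pi W$ only | $(8+o(1))\pi^2W^2$ |
| Three centers, all degrees | $O(W^2)$ |
| Any linear scheme | at least $(1-\epsilon^2)\pi^2W^2$ |

*Table 1. Scan counts at fixed accuracy $\epsilon$, for schemes that are independent of the volumes and of their size.*

The intuition is geometric. A plane wave is unchanged by rotation about an axis parallel to its wave vector, so information in the landscape travels along circles of rigid motions. Along such a circle, the image of a point $v$ traces a circle whose radius is the distance from $v$ to the axis. If this radius is large, the circle must cross a coarse grid of planes. No axis passes close to all of three well-separated, noncollinear points. Shifts on a bounded number of surfaces should thus see everything.

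This invariance is the classical statement that scalar fields have zero helicity [11]. The resulting differential equation is a relative of John's equation in tomography [12], and we estimate its solutions by Rellich's multiplier method [13]. At a single frequency, recovering all distances from one distance is familiar from spherical near-field antenna measurement [14]. To our knowledge, the broadband interpolation formula and the scan counts below are new.

Section 2 defines the problem and states the main theorem. Section 3 gives the boundary formula, Section 4 treats the low degrees, and Section 5 proves the lower bounds. Sections 6 and 7 discuss extensions and open questions.

## 2. Problem setup and Fourier representation

Let $\Omega_r\subset\mathbb R^3$ be the closed ball of radius $r$. We identify a volume $A$ with its Fourier transform $\hat A\in L^2(\Omega_K)$, and write $\|A\|$ for the norm of $\hat A$. Translations and rotations act by
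$$T_\delta f(k)=e^{-i\delta\cdot k}f(k),\qquad U_Rf(k)=f(R^{-1}k),$$
so that $U_RT_\delta=T_{R\delta}U_R$. The landscape is
$$\mathcal X(\delta,R)=\langle T_\delta U_R\hat A,\hat B\rangle,\qquad \delta\in\Omega_D,\quad R\in SO(3),$$
and $W=KD/2\pi$. Measures on $S^2$ and $SO(3)$ have total mass one. The letter $C$ denotes absolute constants, which may change from line to line.

The *scan with centers* $(u,v)$ is the function
$$S_{u,v}(R)=\langle U_RT_{-v}\hat A,\;T_{-u}\hat B\rangle=\mathcal X(u-Rv,R).$$
It is the rotational correlation of $A$, recentered at $v$, with $B$, recentered at $u$. Brute-force translation uses only $v=0$.

Write $k=|k|w$ with $w\in S^2$. Operators on $L^2(S^2)$ act on $L^2(\Omega_K)$ shell by shell. Let $\Pi_\ell$ be the projection onto the space $\mathcal H_\ell$ of spherical harmonics of degree $\ell$. Its kernel is $(2\ell+1)P_\ell(w\cdot w')$, where $P_\ell$ is the Legendre polynomial. We write $\Pi_{<p}$ and $\Pi_{\ge p}$ for the corresponding sums.

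An *angular weight* is a bounded operator $M=\bigoplus_\ell M^\ell$ with $M^\ell$ acting on $\mathcal H_\ell$. A scan has a Wigner expansion $S_{u,v}(R)=\sum_\ell\operatorname{tr}(\hat S^\ell\,U_R|_{\mathcal H_\ell})$, and
$$\langle T_uMT_{-v}\hat A,\hat B\rangle=\sum_\ell\operatorname{tr}(\hat S^\ell M^\ell). \tag{1}$$
Thus (1) can be computed from the scan alone. Conversely, every linear functional of the scan that is bounded by a multiple of $\|A\|\|B\|$ has this form. Indeed, its restriction to degree $\ell$ defines $M^\ell$, the bound controls $\|M^\ell\|$, and finite expansions are dense.

We say that the pairs $(u_\zeta,v_\zeta)$, $\zeta=1,\dots,N$, form an *$\epsilon$-accurate scheme* if, for every $(\delta,R)\in\Omega_D\times SO(3)$, there are angular weights $M_\zeta$ with
$$\Bigl\|T_\delta U_R-\sum_{\zeta=1}^NT_{u_\zeta}M_\zeta T_{-v_\zeta}\Bigr\|\le\epsilon . \tag{2}$$
Equivalently, the $N$ scans give $\mathcal X(\delta,R)$ with error at most $\epsilon\|A\|\|B\|$ for all volumes.

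**Theorem 1.** *Let $W\ge1$ and $0<\epsilon\le1/2$, and set*
$$\Phi=W+\frac{\log(1/\epsilon)}{\log\bigl(2+W^{-1}\log(1/\epsilon)\bigr)} .$$

*(a) There is an $\epsilon$-accurate scheme with $N\le C\Phi^2$. It has $v_\zeta\in\{0,De_1,De_2\}$, $|u_\zeta|\le3D$, and weights satisfying $\sum_\zeta\|M_\zeta\|\le C\Phi^C$.*

*(b) Every $\epsilon$-accurate scheme has $N\ge(1-\epsilon^2)\pi^2W^2$ and $N\ge\Phi^2/C$.*

*(c) Every $\epsilon$-accurate scheme in which all $v_\zeta$ coincide, or all $u_\zeta$ coincide, has $N\ge(1-\epsilon^2)\frac{16}{9}\pi^2W^3$.*

**Remark 1 (Scope).** We make no support assumption, so one scheme serves volumes of every voxel size $n$. The lower bounds concern such size-independent schemes, and place no limit on the size of the weights. The bound on the weights in (a) means that errors in the scans, measured in the trace norm dual to (1), are amplified at most polynomially.

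## 3. Interpolation from the boundary sphere

In this section $v=0$. We show that shifts on a sphere of radius $r$ determine the high-degree part of the landscape inside it.

### 3.1. The interpolation weights

Fix an integer $p\ge1$. We truncate the plane-wave expansion [15, Eq. (10.60.7)] to obtain the Fourier multiplier
$$E_\delta(k)=\sum_{\lambda=0}^p(2\lambda+1)(-i)^\lambda j_\lambda(r|k|)\,P_\lambda(w\cdot\delta/r), \tag{3}$$
where $j_\lambda$ is the spherical Bessel function. For $|\delta|\le r$,
$$\|T_\delta-E_\delta\|\le\tau_p(Kr),\qquad \tau_p(z):=\sup_{0\le x\le z}\sum_{\lambda>p}(2\lambda+1)|j_\lambda(x)|. \tag{4}$$

For $|y|\le1$, let $P_\lambda^y$ denote multiplication by $P_\lambda(w\cdot y)$. It has norm at most one. For $\lambda\le\ell$, let $I_{\lambda\ell}=\{\ell-\lambda,\ell-\lambda+2,\dots,\ell+\lambda\}$ and
$$\gamma_{\lambda\ell j}=\frac{(2\lambda+1)(2\ell+1)}2\int_{-1}^1P_\lambda P_\ell P_j\,dt,\qquad \Gamma_{\lambda\ell}=\sum_{j\in I_{\lambda\ell}}\gamma_{\lambda\ell j}^{-1}\,\Pi_j .$$
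The weights are
$$M(\delta,\theta)=\sum_{\ell\ge p}\sum_{\lambda=0}^p(2\lambda+1)^2\;\Pi_\ell\,P_\lambda^\theta\,\Gamma_{\lambda\ell}\,P_\lambda^{\delta/r}\,\Pi_\ell,\qquad\theta\in S^2. \tag{5}$$

Let $\theta_\zeta$ and $\omega_\zeta>0$ be the nodes and weights of the product quadrature rule on $S^2$ with $p+1$ Gauss latitudes and $2p+1$ equispaced longitudes. This rule is exact for polynomials of degree at most $2p$.

**Theorem 2.** *For all $|\delta|\le r$ we have $\|M(\delta,\theta)\|\le\frac83(p+1)^3$ and*
$$\Bigl\|T_\delta\Pi_{\ge p}-\sum_{\zeta=1}^{(p+1)(2p+1)}\omega_\zeta\,T_{r\theta_\zeta}M(\delta,\theta_\zeta)\Bigr\|\le3(p+1)^3\,\tau_p(Kr).$$

**Proof.** Lemma 1 below gives $\|\Gamma_{\lambda\ell}\|\le2$. Since $M$ is block diagonal, $\|M\|\le2\sum_{\lambda\le p}(2\lambda+1)^2\le\frac83(p+1)^3$.

Fix $\ell\ge p$. As a function of $\theta$, the product $E_{r\theta}M(\delta,\theta)$ is a polynomial of degree at most $2p$, so the quadrature rule integrates it exactly. Terms of (3) and (5) with different $\lambda$ are orthogonal in $\theta$. Therefore
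$$\sum_\zeta\omega_\zeta E_{r\theta_\zeta}M(\delta,\theta_\zeta)\Pi_\ell=\sum_{\lambda\le p}(2\lambda+1)^3(-i)^\lambda j_\lambda(r|k|)\Bigl(\int_{S^2}P_\lambda^\theta\Pi_\ell P_\lambda^\theta\,d\theta\Bigr)\Gamma_{\lambda\ell}P_\lambda^{\delta/r}\Pi_\ell .$$
By Lemma 1, the right side equals $E_\delta\Pi_\ell$. Summing over $\ell\ge p$ gives the exact identity
$$E_\delta\Pi_{\ge p}=\sum_\zeta\omega_\zeta E_{r\theta_\zeta}M(\delta,\theta_\zeta).$$
By (4), replacing $E$ with $T$ on both sides costs at most $(1+\frac83(p+1)^3)\tau_p(Kr)$. $\square$

**Lemma 1.** *Let $\lambda\le\ell$. Then $\gamma_{\lambda\ell j}\ge1/2$ for all $j\in I_{\lambda\ell}$. Moreover, for $|y|\le1$,*
$$(2\lambda+1)^2\Bigl(\int_{S^2}P_\lambda^\theta\Pi_\ell P_\lambda^\theta\,d\theta\Bigr)\Gamma_{\lambda\ell}\,P_\lambda^y\Pi_\ell=P_\lambda^y\Pi_\ell .$$

**Proof.** Put $2s=\lambda+\ell+j$ and $a_m=4^{-m}\binom{2m}m$. Adams' formula [16] states that
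$$\frac12\int_{-1}^1P_\lambda P_\ell P_j\,dt=\frac1{2s+1}\,\frac{a_{s-\lambda}\,a_{s-\ell}\,a_{s-j}}{a_s}.$$
Comparing consecutive terms shows that $a_m$ decreases and $(4m+1)a_m^2$ increases. Hence $a_{s-\lambda}\ge a_s$ and $a_m\ge(4m+1)^{-1/2}$. Since $(s-\ell)+(s-j)=\lambda$, the arithmetic–geometric mean inequality gives $a_{s-\ell}a_{s-j}\ge1/(2\lambda+1)$. As $2s\le4\ell$, we get $\gamma_{\lambda\ell j}\ge(2\ell+1)/(2s+1)\ge1/2$.

By the addition theorem, the operator $(2\lambda+1)^2\int P_\lambda^\theta\Pi_\ell P_\lambda^\theta\,d\theta$ has kernel
$$(2\lambda+1)(2\ell+1)\,P_\lambda(w\cdot w')P_\ell(w\cdot w').$$
It therefore equals $\sum_j\gamma_{\lambda\ell j}\Pi_j$. Finally, $P_\lambda(w\cdot y)$ is a polynomial in $w$ of degree at most $\lambda$ and of parity $(-1)^\lambda$. Multiplication by it thus maps $\mathcal H_\ell$ into $\bigoplus_{j\in I_{\lambda\ell}}\mathcal H_j$, where $\Gamma_{\lambda\ell}$ inverts this operator. $\square$

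**Remark 2 (Size of $p$).** By Siegel's bound [15, Eq. (10.14.5)], for each fixed $\eta>0$ the tail $\tau_p(z)$ is exponentially small in $p$, uniformly for $z\le p/(1+\eta)$. Take $r=D$, and let $W\to\infty$ with $\log(1/\epsilon)=o(W)$. Then $p=(1+o(1))2\pi W$ gives accuracy $\epsilon$, using $(8+o(1))\pi^2W^2$ scans.

**Remark 3 (The degree threshold).** Let $x_\ell=\ell+O(\ell^{1/3})$ be the first positive zero of $j_\ell$, and suppose that $x_\ell<KD$. Take $\hat A=a(|k|)\sqrt{2\ell+1}\,P_\ell(w_3)$ and $\hat B=a(|k|)$, with $a$ real and both volumes of unit norm. For $\delta\neq0$,
$$\mathcal X(\delta,R)=(-i)^\ell\sqrt{2\ell+1}\,P_\ell\Bigl(\frac{Re_3\cdot\delta}{|\delta|}\Bigr)\int_{\Omega_K}a(|k|)^2j_\ell(|k||\delta|)\,dk .$$
Concentrate $a$ near $x_\ell/D$, balancing it so that the integral vanishes at $|\delta|=D$. Then every boundary scan is zero. Inside the ball, $|\mathcal X|$ reaches order $\ell^{-1/3}$, because $j_\ell(\ell+\frac12)$ is of order $\ell^{-5/6}$ [15, Eq. (10.19.8)]. Thus, for $\epsilon=o(W^{-1/3})$, no choice of weights can lower the threshold below $(1-o(1))2\pi W$.

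### 3.2. The algorithm

Take $r=D$. By (1), Theorem 2 gives the Wigner coefficients $\hat S_\delta^\ell$ of $\mathcal X(\delta,\cdot)$, for $\ell\ge p$, as follows.

**[Step 1]** Compute the coefficients $\hat S_\zeta^\ell$ of the scans with centers $(D\theta_\zeta,0)$.

**[Step 2]** Form $C_\lambda^\ell=(2\lambda+1)^2\sum_\zeta\omega_\zeta\,\hat S_\zeta^\ell\,\Pi_\ell P_\lambda^{\theta_\zeta}\Gamma_{\lambda\ell}$ for $\lambda\le p$.

**[Step 3]** Evaluate $\hat S_\delta^\ell\approx\sum_{\lambda\le p}C_\lambda^\ell\,P_\lambda^{\delta/D}\Pi_\ell$.

Suppose that the volumes are stored on $O(n)$ shells with degrees $O(n)$, and that $p\le n$. Suppose also that the output shifts form a spherical tensor grid with $O(p)$ points per coordinate. As in [3], we exclude work done once per volume.

Step 1 costs $O(n^4p^2)$ per pair. For Steps 2 and 3, expand the Legendre factors in the standard harmonics $Y_{\lambda\mu}$. Multiplication by one of these has $O(p)$ nonzero entries per row, and the grid evaluation separates. Both steps therefore cost $O(n^3p^4)$. The degrees $\ell<p$ can be computed directly at every shift in $O(np^6)$ operations. The total is $O(n^4p^2+n^3p^4)$, compared with $O(n^4p^3)$ for one scan per shift.

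## 4. Interpolation with three centers

We now recover the low degrees from scans as well. By scaling, assume that $D=1$, so that $K=2\pi W$. In this section $a\preceq b$ means $a\le Cp^Cb$.

### 4.1. A differential equation for the landscape

Let $R_i(t)$ be the rotation by angle $t$ about $e_i$. Define $L=(L_1,L_2,L_3)$ by
$$L_iZ(\delta,R)=\frac d{dt}Z(\delta,R_i(t)R)\Big|_{t=0}.$$
These operators are skew-adjoint on $L^2(SO(3))$ and commute with $\nabla=\nabla_\delta$. They satisfy $[L_i,L_j]=-\sum_m\varepsilon_{ijm}L_m$.

Let $\mathcal Z_p$ be the space of functions $Z(\delta,R)$ that are polynomials of degree at most $p$ in $\delta$, and of degree at most $p$ in the entries of $R$, and that satisfy
$$\nabla\cdot LZ=0 . \tag{6}$$
This is an ultrahyperbolic equation of signature $(3,3)$. For all volumes $A$ and $B$,
$$Z(\delta,R)=\langle E_\delta U_R\Pi_{<p}\hat A,\hat B\rangle\quad\text{belongs to }\mathcal Z_p. \tag{7}$$
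The degree bounds are clear. Equation (6) holds because $\nabla E_\delta(k)$ is parallel to $k$, while $k\cdot L$ annihilates any smooth function of $R^{-1}k$.

Recentering preserves the equation. For any function $Y$, put $Y^v(u,R)=Y(u-Rv,R)$. The chain rule gives
$$\nabla Y^v=(\nabla Y)^v,\qquad LY^v=(LY-Rv\times\nabla Y)^v,\qquad\nabla\cdot LY^v=(\nabla\cdot LY)^v. \tag{8}$$

### 4.2. The nodes and the upper bound

On a sphere or a disk, polynomials of degree at most $p$ form a space of dimension at most $(p+1)^2$. We use *Fekete points*, which maximize the absolute value of the interpolation determinant. Their Lagrange functions are bounded by one. Hence a polynomial is bounded on that set by $(p+1)^2$ times its maximum over these points.

Let $\mathcal V=\{0,e_1,e_2\}$, and let $\Sigma$ be the union of the planes $\{u_i=t\}$ with $i=1,2,3$ and $t\in\frac14\mathbb Z$. The planes with $|t|<2$ cut $\Omega_2$ in 45 disks. Let $\mathcal N$ consist of

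- the pairs $(u,0)$, where $u$ is a Fekete point of the unit sphere, and
- the pairs $(u,v)$, where $u$ is a Fekete point of one of the 45 disks and $v\in\mathcal V$.

Then $|\mathcal N|\le136(p+1)^2$. Also $|u-Rv|\le3$ for all $(u,v)\in\mathcal N$ and all $R$.

**Lemma 2.** *For all $Z\in\mathcal Z_p$,*
$$\sup_{\Omega_1\times SO(3)}|Z|\;\preceq\;\max_{(u,v)\in\mathcal N}\ \sup_R|Z(u-Rv,R)| .$$

We first show how this lemma gives the upper bound.

**Proof of Theorem 1(a).** Fix $(\delta,R)\in\Omega_1\times SO(3)$. By Lemma 2 and the Hahn–Banach and Riesz theorems, there are complex measures $\mu_{u,v}$ on $SO(3)$, with $\sum\|\mu_{u,v}\|\preceq1$, such that
$$Z(\delta,R)=\sum_{(u,v)\in\mathcal N}\int Z(u-R'v,R')\,d\mu_{u,v}(R')\qquad\text{for all }Z\in\mathcal Z_p .$$
Take $r=3$ in (3), and put $\tau=\tau_p(6\pi W)$. Applying the last identity to (7) and using (4), we obtain
$$T_\delta U_R\Pi_{<p}=\sum_{\mathcal N}\int T_{u-R'v}U_{R'}\Pi_{<p}\,d\mu_{u,v}+\mathcal E,\qquad\|\mathcal E\|\preceq\tau .$$
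Substituting $\Pi_{<p}=I-\Pi_{\ge p}$ on both sides gives
$$T_\delta U_R=\sum_{\mathcal N}T_u\Bigl(\int U_{R'}\,d\mu_{u,v}\Bigr)T_{-v}+T_\delta\Pi_{\ge p}U_R-\sum_{\mathcal N}\int T_{u-R'v}\Pi_{\ge p}U_{R'}\,d\mu_{u,v}+\mathcal E .$$

The first sum already has the form (2). Theorem 2, with $r=3$, applies to the next two terms. Up to an error $\preceq\tau$, they equal $\sum_\zeta T_{3\theta_\zeta}\widetilde M_\zeta$, with the angular weights
$$\widetilde M_\zeta=\omega_\zeta\Bigl(M(\delta,\theta_\zeta)U_R-\sum_{\mathcal N}\int M(u-R'v,\theta_\zeta)U_{R'}\,d\mu_{u,v}\Bigr).$$
We have thus found a scheme with at most $138(p+1)^2$ scans, total weight $\preceq1$, and error $\preceq\tau$.

It remains to choose $p$. From [15, Eq. (10.14.4)],
$$(2\lambda+1)|j_\lambda(x)|\le\frac{x^\lambda}{(2\lambda-1)!!}\le\Bigl(\frac{ex}\lambda\Bigr)^\lambda .$$
Hence $\tau_p(z)\le(ez/p)^p$ for $p\ge2ez$. After absorbing the polynomial factor, the error is at most $(C_1W/p)^p$ whenever $p\ge C_1W$, for an absolute constant $C_1$.

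Put $x=W^{-1}\log(1/\epsilon)$. Then $\Phi/W=1+x/\log(2+x)\ge\sqrt{2+x}/C$. For a large enough absolute constant $C_2$, the choice $p=\lceil C_2\Phi\rceil$ gives
$$\frac p{C_1W}\ge\sqrt{2+x}\qquad\text{and}\qquad p\ge\frac{2\log(1/\epsilon)}{\log(2+x)} .$$
The error is then at most $\epsilon$. $\square$

### 4.3. An energy estimate

The key to Lemma 2 is the following inequality. Norms are those of $L^2(\mathbb R^3\times SO(3))$, and $\Sigma$ carries area measure.

**Lemma 3.** *Let $Y(\delta,R)$ be real, equal to a polynomial for $|\delta|\le1$, and zero for $|\delta|\ge1$. Put $F=\nabla\cdot LY$. Then*
$$\|\nabla Y\|^2\le32\|F\|^2+16\sum_{v\in\mathcal V}\int_{\Sigma\times SO(3)}|LY^v|^2 .$$

**Proof.** First suppose instead that $Y$ is smooth and compactly supported. Two integrations by parts in $R$, together with the commutation relation, give
$$\sum_i\int(L_j\partial_iY)\,L_iY\,dR=-\sum_i\int\partial_iY\;L_jL_iY\,dR=\int\bigl(F\,L_jY+(\nabla Y\times LY)_j\bigr)\,dR .$$
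Let $\xi=\delta-z$ for a fixed point $z$. It follows that
$$\nabla\cdot\int(\xi\cdot LY)\,LY\,dR=\int\Bigl(|LY|^2+\xi\cdot(\nabla Y\times LY)+2F\,\xi\cdot LY\Bigr)dR . \tag{9}$$

Integrate (9) over a cube $Q$ of side $h$ centered at $z$, on which $|\xi|\le\sqrt3h/2$. Suppressing the $R$ integrals,
$$\int_Q|LY|^2\le\frac{\sqrt3h}2\int_{\partial Q}|LY|^2+\frac{\sqrt3h}2\int_Q\bigl(|\nabla Y|+2|F|\bigr)|LY| .$$
Young's inequality then gives
$$\int_Q|LY|^2\le\sqrt3h\int_{\partial Q}|LY|^2+\frac{3h^2}2\int_Q|\nabla Y|^2+6h^2\int_QF^2 .$$

Take $h=1/4$ and sum over the cubes cut out by $\Sigma$, counting each face twice. Apply the result to $Y^v$ in place of $Y$. By (8),
$$\|LY-Rv\times\nabla Y\|^2\le\frac3{32}\|\nabla Y\|^2+\|F\|^2+\int_{\Sigma\times SO(3)}|LY^v|^2 . \tag{10}$$
Since $Re_1$ and $Re_2$ are orthonormal, we have pointwise
$$|\nabla Y|^2\le\sum_{i=1}^2|Re_i\times\nabla Y|^2\le4|LY|^2+2\sum_{i=1}^2|LY-Re_i\times\nabla Y|^2 .$$
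Integrate this, and use (10) for the three centers. The coefficient of $\|\nabla Y\|^2$ on the right is $8\cdot\frac3{32}=\frac34$. Absorbing that term proves the inequality for smooth $Y$.

For $Y$ as in the statement, mollify in $\delta$. Both $Y$ and $LY$ vanish on $|\delta|=1$, and so are Lipschitz in $\delta$. The functions $\nabla Y$, $LY$ and $F$ formed from the mollified $Y$ are therefore uniformly bounded, and converge wherever $|\delta|\ne1$. For each $R$ and $v$, the sphere $|u-Rv|=1$ meets $\Sigma$ in a set of zero area. Dominated convergence thus applies to every term. $\square$

**Proof of Lemma 2.** Equation (6) has real coefficients, so we may assume that $Z$ is real. Let $\eta$ be the maximum on the right side of the lemma. We use two classical inequalities:

- Bernstein's inequality, $\sup|f'|\le m\sup|f|$, for trigonometric polynomials of degree $m$. We apply it along the curves $t\mapsto R_i(t)R$.
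- Kellogg's inequality [17], $\sup_{\Omega_1}|\nabla f|\le p^2\sup_{\Omega_1}|f|$, for real polynomials of degree at most $p$.

By the Fekete property, $|Z|\preceq\eta$ for $|\delta|=1$. Likewise, $|Z^v(u,R)|\preceq\eta$ for $u$ in any of the 45 disks and $v\in\mathcal V$. Since $Z^v$ has degree at most $2p$ in $R$, we also have $|LZ^v|\preceq\eta$ on these disks.

For each $R$, let $Z_0(\cdot,R)$ be the harmonic extension of $Z(\cdot,R)$ from the unit sphere. Then $Z_0$ is a polynomial of degree at most $p$ in each of $\delta$ and $R$. The maximum principle and the two inequalities above give
$$|Z_0|+|\nabla Z_0|+|LZ_0|+|\nabla\cdot LZ_0|\preceq\eta\qquad\text{on }\Omega_1\times SO(3).$$

Set $Y=Z-Z_0$ on $\Omega_1$, and $Y=0$ outside. By (6), $F=-\nabla\cdot LZ_0$ on $\Omega_1$, so $\|F\|\preceq\eta$.

Now let $u\in\Sigma$ and $v\in\mathcal V$. If $|u-Rv|>1$, then $LY^v(u,R)=0$. If $|u-Rv|<1$, then $u$ lies in one of the 45 disks, and by (8),
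$$|LY^v|\le|LZ^v|+\bigl(|LZ_0|+|\nabla Z_0|\bigr)^v\preceq\eta .$$
Lemma 3 therefore gives $\|\nabla Y\|\preceq\eta$. By Poincaré's inequality $\|Y\|\preceq\eta$, and hence $\|Z\|_{L^2(\Omega_1\times SO(3))}\preceq\eta$.

Finally, let $m$ be the maximum of $|Z|$ on $\Omega_1\times SO(3)$. On this set, the first derivatives of $Z$ are at most $p^2m$. Thus $|Z|\ge m/2$ on a subset of measure at least $p^{-12}/C$, and $m\preceq\|Z\|_{L^2(\Omega_1\times SO(3))}\preceq\eta$. $\square$

## 5. Lower bounds

We show that every scheme for volumes contains an interpolation scheme for the planar translation kernel. Only the case $R=I$ of (2) is needed.

**Lemma 4.** *Given an $\epsilon$-accurate scheme and $\delta\in\Omega_D$, there are scalars $y_\zeta(\delta)$ such that*
$$\Bigl|e^{-i\delta\cdot k}-\sum_{\zeta=1}^Ny_\zeta(\delta)\,e^{-i(u_\zeta-v_\zeta)\cdot k}\Bigr|\le\epsilon\qquad\text{for all }k\in\Omega_K\text{ with }k_3=0. \tag{11}$$

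**Proof.** The operator in (2) acts shell by shell, and its action depends continuously in norm on the radius $\kappa$. The bound (2) therefore holds on each shell.

Let $z=w_1+iw_2$ and $h_\ell=z^\ell/\|z^\ell\|\in\mathcal H_\ell$. Then $zh_\ell=\sqrt{(2\ell+2)/(2\ell+3)}\,h_{\ell+1}$. For an angle $\psi$, consider the unit vectors
$$\phi_{q}=q^{-1/2}\sum_{\ell=q}^{2q-1}e^{-i\ell\psi}h_\ell .$$
As $q\to\infty$ we have $\langle z\phi_q,\phi_q\rangle\to e^{i\psi}$. Writing $w_\psi=(\cos\psi,\sin\psi,0)$, this means that $\int|w-w_\psi|^2|\phi_q|^2\,dw\to0$. Hence $\|(G-G(w_\psi))\phi_q\|\to0$ for every continuous function $G$ on $S^2$.

Since $M_\zeta$ is block diagonal,
$$\langle M_\zeta\phi_q,\phi_q\rangle=\frac1q\sum_{\ell=q}^{2q-1}\langle M_\zeta h_\ell,h_\ell\rangle .$$
This quantity is bounded and does not depend on $\psi$ or $\kappa$. Choose a subsequence along which it converges for every $\zeta$, and call the limits $y_\zeta(\delta)$. Pairing (2) with $\phi_q$ on the shell of radius $\kappa$, and passing to the limit, gives (11) at $k=\kappa w_\psi$. $\square$

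**Proof of Theorem 1(b) and (c).** We start with a standard dimension count, stated for balls in $\mathbb R^d$. Suppose that, for each $\delta\in\Omega_D$, the function $e^{-i\delta\cdot k}$ lies within $\epsilon|\Omega_K|^{1/2}$ of a fixed subspace of $L^2(\Omega_K)$ of dimension at most $N$. If $\{f_j\}$ is an orthonormal basis of that subspace, then
$$(1-\epsilon^2)|\Omega_K|\le\sum_j|\langle e^{-i\delta\cdot k},f_j\rangle|^2 .$$
Integrating over $\delta$ and using Plancherel's theorem gives
$$N\ge(1-\epsilon^2)\,|\Omega_K||\Omega_D|/(2\pi)^d . \tag{12}$$
By Lemma 4 this applies with $d=2$, which gives $N\ge(1-\epsilon^2)\pi^2W^2$.

For (c), suppose that every $v_\zeta$ equals $v$. Apply (2) to $T_v\mathbf 1$, where $\mathbf 1$ is the constant function on $\Omega_K$. Each $M_\zeta\mathbf 1$ is a multiple of $\mathbf 1$. Thus $e^{-i\delta\cdot k}$ lies within $\epsilon|\Omega_K|^{1/2}$ of the span of the functions $e^{-i(u_\zeta-v)\cdot k}$. Now (12) with $d=3$ gives (c). If instead the $u_\zeta$ coincide, take adjoints in (2).

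It remains to prove $N\ge\Phi^2/C$. With $x=W^{-1}\log(1/\epsilon)$, put
$$m=\Bigl\lfloor\frac{\log(1/\epsilon)}{16\log(2+x)}\Bigr\rfloor .$$
If $m<W$, then $\Phi\le33W$ and the first bound suffices.

Otherwise, sample (11) at $k=\frac K{2m}(a,b,0)$ and $\delta=\frac D{2m}(a',b',0)$, with all indices in $\{0,\dots,m\}$. The exact kernel becomes the matrix $V\otimes V$, where $V$ is the Vandermonde matrix of the nodes $z_a=e^{-i\pi Wa/(2m^2)}$. These nodes lie on an arc of length at most $\pi/2$, so $|z_a-z_b|\ge W|a-b|/m^2$.

The entries of $V^{-1}$ are the coefficients of the Lagrange polynomials. The sum of their absolute values is thus at most
$$\sum_{a=0}^m\frac{(2m^2/W)^m}{a!\,(m-a)!}=\frac{(4m^2/W)^m}{m!}\le\Bigl(\frac{4em}W\Bigr)^m\le(2+x)^m,$$
where the last step uses $4e<16\log2$. The corresponding sum for $(V\otimes V)^{-1}$ is at most $(2+x)^{2m}\le\epsilon^{-1/8}<1/\epsilon$.

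By a Neumann series, every matrix that is entrywise within $\epsilon$ of $V\otimes V$ is invertible. Lemma 4 supplies such a matrix of rank at most $N$. Hence $N\ge(m+1)^2\ge(\Phi/17)^2$. $\square$

## 6. Extensions

### 6.1. Filtered scans

The proof of Lemma 4 uses only that $T_{u_\zeta}$ and $T_{-v_\zeta}$ are continuous Fourier multipliers. Theorem 1(b) therefore remains true if they are replaced by arbitrary continuous filters, such as singular functions of the translation kernel. Plain shifts are thus optimal to within a constant factor in this larger class.

The vectors $\phi_q$ involve only high degrees, so the bound $(1-\epsilon^2)\pi^2W^2$ also applies to the task solved in Theorem 2. For small fixed $\epsilon$ and large $W$, the boundary scheme is within a factor of about eight of optimal.

### 6.2. Images

In the plane, take $h_\ell$ to be the $\ell$th angular Fourier mode. The proof of Theorem 1(b) then applies unchanged. Mixing rotations and recentering both images therefore cannot reduce the quadratic dependence on $W$ of FTK. The saving of a factor of $W$ found here has no planar counterpart.

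## 7. Conclusion

For linear, volume-independent interpolation, we have determined the number of scans needed to align two bandlimited volumes, up to constant factors, for all $W\ge1$ and $\epsilon\le1/2$. At fixed accuracy it is of order $W^2$, although the translation kernel has rank of order $W^3$. Recentering both volumes is essential for this bound.

The results are theoretical, and we report no timings. The constants in the three-center construction are large, so it improves on a cubic grid only for very large $W$. The boundary formula (5), with the low degrees computed directly, is the better candidate for implementation. We leave open the sharp leading constant, whether two centers $v$ suffice, and whether the quadratic count persists in dimensions above three.
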